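# A Direct Proof that Relaxed Tolls Are Nearly System Optimal

Claude

*Autonomous unpublished manuscript*

**Summary.** Bai, Hearn and Lawphongpanich [BHL06] build a relaxed toll set from an approximate system solution and its optimality gap. For a compact set of flows and continuously differentiable, strongly monotone costs, they show that all tolls in this set induce nearly system optimal flows once the approximation is close enough. This paper proves their theorem in a few lines by adding two inequalities in which the toll cancels, a device familiar from error bounds for variational inequalities. The proof requires no exact toll, no bound on the tolls and no perturbation theory for linear systems. Under the same assumptions, a second short argument recovers the linear error estimate in the original proof, with explicit constants.

**Key words:** Congestion Pricing, Traffic Equilibrium, Gap Function, Error Bound

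## 1 Introduction

In the pricing framework of Hearn and Ramana [HeR98], a planner first finds the flow that minimizes the total travel delay and then selects a toll vector that makes this flow a user equilibrium. In practice, the first step delivers only an approximate solution, and no nonnegative toll may support it. Bai et al. [BHL06] therefore relax the constraints on the tolls by the optimality gap of the approximate solution. Their main result, Theorem 5, justifies the relaxation. When costs are continuously differentiable and strongly monotone, the induced equilibria converge to the system solution, uniformly over the relaxed toll set, as the approximate solution does.

The proof in [BHL06], the only one of this theorem that we know in print, compares tolls. It writes the exact and relaxed toll sets as two linear systems, estimates the difference between their coefficients, and applies the perturbation bound of Robinson [Rob73] to find an exact toll near each relaxed one. A sensitivity result of Dafermos and Nagurney [DaN84] then converts the distance between tolls into a distance between flows. Along the way, the exact toll set must be nonempty and the tolls must be bounded.

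This paper keeps the toll fixed and compares two flows, the approximate system solution and the equilibrium that the toll induces. The toll then cancels, and all of the above steps become unnecessary. The two ingredients of this comparison are known. Aghassi et al. [ABP06] describe solutions of variational inequalities through duality, and Pang [Pan87] shows that a point with gap $\epsilon$ lies within $\sqrt{\epsilon/\alpha}$ of the solution when the map is strongly monotone with modulus $\alpha$. Bertsimas et al. [BGP15, Section 2] state both results for approximate equilibria in their work on inverse optimization. Cheng and Jiang [ChJ26, Lemma 2.2] record a similar addition of two equilibrium inequalities as folklore. We claim no novelty for these ingredients. The simplification lies in applying them to the relaxed toll set, where only weak duality is needed, and each step is proved below.

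On the other hand, the original proof yields more than its theorem states, namely an error estimate that is linear in the gap. Pang's square root bound does not give this. We recover the linear estimate by testing the same duality inequality at one other flow.

Demands are fixed in the body of the paper, and the Appendix treats the elastic case. Section 2 sets the notation, and Section 3 contains the entire proof of the theorem. Section 4 derives the linear estimate, Section 5 examines the assumptions, and Section 6 concludes.

## 2 Relaxed Toll Set

Let $A$ be the node-arc incidence matrix of a network and $b_k$ the demand vector of commodity $k\in\mathcal K$. The feasible aggregate flows form the polyhedron

$$V=\Big\{v : v=\sum_k x^k,\ Ax^k=b_k,\ x^k\ge 0\Big\}.$$

As in [BHL06], we take $V$ to be nonempty and bounded. (If bounds on the flows are added for this purpose, nothing below changes.) Throughout, $\|\cdot\|$ is the Euclidean norm.

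Let $s(v)$ be the vector of arc costs. Unless stated otherwise, $s$ is continuously differentiable, an assumption that Theorem 5 of [BHL06] inherits from Lemma 3 of that paper. The costs are *strongly monotone* with modulus $\alpha>0$ if

$$(s(u)-s(v))^T(u-v)\ge\alpha\|u-v\|^2,\quad\forall u,v\in V.$$

A system solution $\bar v$ minimizes the total delay $s(v)^Tv$ over $V$. The gradient of the total delay is $m(v)=s(v)+\nabla s(v)^Tv$, and the first-order condition at $\bar v$ is

$$m(\bar v)^T(\bar v-u)\le 0,\quad\forall u\in V. \tag{1}$$

The optimality gap (see [Hea82]) of a flow $\tilde v\in V$ is

$$\epsilon_{\rm mscp}(\tilde v)=\max_{u\in V}\ m(\tilde v)^T(\tilde v-u).$$

For a toll vector $\beta$, a tolled user equilibrium $v^*(\beta)$ is a flow in $V$ such that

$$(s(v^*(\beta))+\beta)^T(v^*(\beta)-u)\le 0,\quad\forall u\in V. \tag{2}$$

Finally, for $\tilde v\in V$ and $\epsilon\ge0$, the relaxed toll set $\mathcal T^+(\tilde v,\epsilon)$ contains each $\beta\ge0$ for which some node potentials $\rho^k$ satisfy

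$$s(\tilde v)+\beta\ \ge\ A^T\rho^k,\quad\forall k\in\mathcal K, \tag{3}$$

$$(s(\tilde v)+\beta)^T\tilde v\ \le\ \sum_k b_k^T\rho^k+\epsilon. \tag{4}$$

In addition, [BHL06] assumes that $\bar v$ and $v^*(\beta)$ are unique and that $\|\beta\|\le B$ for a fixed $B$. Sections 3 and 4 use none of these assumptions.

## 3 Near Optimality of Relaxed Tolls

The following lemma is weak duality. In words, $\tilde v$ is an equilibrium up to $\epsilon$ under every relaxed toll.

**Lemma 1.** *If $\beta\in\mathcal T^+(\tilde v,\epsilon)$, then*

$$(s(\tilde v)+\beta)^T(\tilde v-u)\le\epsilon,\quad\forall u\in V. \tag{5}$$

*Proof.* Write $u=\sum_k x^k$ with $Ax^k=b_k$ and $x^k\ge0$. Multiplying (3) by $x^k$ and summing over $k$ gives $(s(\tilde v)+\beta)^Tu\ge\sum_k b_k^T\rho^k$. Subtract this from (4). ■

The next result is Theorem 5 of [BHL06].

**Theorem 1.** *Assume that $s$ is continuously differentiable and strongly monotone with modulus $\alpha$. Given $\eta>0$, there is a $\delta>0$ such that $\|v^*(\beta)-\bar v\|\le\eta$ for all $\tilde v\in V$ with $\|\tilde v-\bar v\|\le\delta$ and all $\beta\in\mathcal T^+(\tilde v,\epsilon_{\rm mscp}(\tilde v))$.*

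*Proof.* Let $v=v^*(\beta)$ and $\epsilon=\epsilon_{\rm mscp}(\tilde v)$. Adding (5) at $u=v$ to (2) at $u=\tilde v$ cancels $\beta$ and leaves

$$\alpha\|\tilde v-v\|^2\ \le\ (s(\tilde v)-s(v))^T(\tilde v-v)\ \le\ \epsilon,$$

where the first inequality is strong monotonicity. Hence,

$$\|v^*(\beta)-\bar v\|\ \le\ \|\tilde v-\bar v\|+\sqrt{\epsilon/\alpha}. \tag{6}$$

The function $\epsilon_{\rm mscp}$ is continuous, being the maximum of a jointly continuous function over the compact set $V$, and it vanishes at $\bar v$ by (1). Thus, the right side of (6), which does not involve $\beta$, tends to zero as $\tilde v\to\bar v$. ■

The derivation of (6) is valid for every $\epsilon\ge0$ and $\beta\in\mathcal T^+(\tilde v,\epsilon)$. Because the relaxed toll set shrinks with $\epsilon$, the theorem also covers any parameter below $\epsilon_{\rm mscp}(\tilde v)$, such as the optimal value $\epsilon^*$ considered in [BHL06].

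## 4 A Linear Error Estimate

The proof in [BHL06] bounds the error by $(K_1\delta+K_2\epsilon)/\alpha$, where $K_1$ and $K_2$ involve Robinson's constant and $K_1$ also involves $B$. This section obtains such a bound from Lemma 1.

The idea is to stretch a feasible direction before applying (5). Stretching of this kind appears in the analysis of Frank–Wolfe methods (see, e.g., Wirth et al. [WPP24, Lemma 3.3]). Here, the direction is taken at $\bar v$ and followed from $\tilde v$, which is possible because of the standard fact that a polyhedron is locally a cone. We have not seen the resulting bound stated elsewhere.

Write $V=\{v: g_i^Tv\le q_i,\ i=1,\dots,p\}$. Choose $r>0$ so that any point within distance $r$ of $\bar v$ lies in $V$ if it satisfies the inequalities that are binding at $\bar v$. Such an $r$ exists because the other inequalities are finite in number and strict at $\bar v$.

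**Theorem 2.** *Assume that $s$ is strongly monotone with modulus $\alpha$. If $\tilde v\in V$, $\delta=\|\tilde v-\bar v\|<r$ and $\beta\in\mathcal T^+(\tilde v,\epsilon)$, then*

$$\|v^*(\beta)-\bar v\|\ \le\ \frac1\alpha\Big(\|s(\tilde v)-s(\bar v)\|+\frac{\epsilon}{r-\delta}\Big). \tag{7}$$

*Proof.* Let $v=v^*(\beta)$ and $d=\|v-\bar v\|$. We may assume that $d>0$. Set

$$u=\tilde v+\frac{r-\delta}{d}\,(v-\bar v).$$

Then $\|u-\bar v\|\le r$. If inequality $i$ is binding at $\bar v$, then $g_i^T(v-\bar v)\le0$, so that $g_i^Tu\le g_i^T\tilde v\le q_i$. Therefore, $u\in V$, and (5) gives $(s(\tilde v)+\beta)^T(\bar v-v)\le\epsilon d/(r-\delta)$. It follows that

$$\begin{aligned}
\alpha d^2&\le (s(\bar v)-s(v))^T(\bar v-v)\\
&\le (s(\bar v)+\beta)^T(\bar v-v)\\
&= (s(\bar v)-s(\tilde v))^T(\bar v-v)+(s(\tilde v)+\beta)^T(\bar v-v)\\
&\le \|s(\tilde v)-s(\bar v)\|\,d+\frac{\epsilon d}{r-\delta},
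\end{aligned}$$

where the first inequality is strong monotonicity and the second is (2) tested at $\bar v$. Dividing by $\alpha d$ yields (7). ■

To put (7) in the original form, let $D$ be the diameter of $V$ and $L$ the maximum of the operator norm of $\nabla s$ on $V$. When $\delta\le r/2$, the right side of (7) is at most $(L\delta+2\epsilon/r)/\alpha$. When $\delta>r/2$, the error is at most $D\le 2D\delta/r$. So, for every $\tilde v\in V$ and $\beta\in\mathcal T^+(\tilde v,\epsilon)$,

$$\|v^*(\beta)-\bar v\|\le\frac{K_1\delta+K_2\epsilon}{\alpha},\qquad K_1=\max\Big\{L,\frac{2\alpha D}{r}\Big\},\quad K_2=\frac2r .$$

Neither constant depends on the size of the tolls.

Both (6) and (7) can hold with equality. Consider two parallel arcs with a demand of 2 and $s(v)=v$. Then $\alpha=1$, $\bar v=(1,1)$, and $r=\sqrt2$ is a valid choice. Let $\tilde v=\bar v$ and $0\le\epsilon\le2$. The toll $\beta=(0,\epsilon)$ satisfies (3) and (4) with a potential difference of 1, and it induces the flow $(1+\epsilon/2,\,1-\epsilon/2)$. The error is $\epsilon/\sqrt2$, which equals the bound in (7) for each such $\epsilon$ and the bound in (6) for $\epsilon=2$.

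## 5 Role of the Assumptions

The Bureau of Public Roads cost functions have zero slope at zero flow and need not be strongly monotone. Under the uniqueness and boundedness assumptions of [BHL06], however, Lemma 1 and a standard limiting argument remove monotonicity altogether.

**Theorem 3.** *Assume that $s$ is continuously differentiable and that (2) has exactly one solution for each $\beta$ with $\|\beta\|\le B$. Then the conclusion of Theorem 1 holds for the relaxed tolls with $\|\beta\|\le B$.*

*Proof.* Otherwise, there are $\eta>0$, flows $\tilde v_n\to\bar v$ and tolls $\beta_n\in\mathcal T^+(\tilde v_n,\epsilon_{\rm mscp}(\tilde v_n))$ with $\|\beta_n\|\le B$ and $\|v^*(\beta_n)-\bar v\|>\eta$. Along a subsequence, $\beta_n\to\beta$ and $v^*(\beta_n)\to\hat v\in V$, where $\|\beta\|\le B$ and $\hat v\ne\bar v$. Taking limits in (2) shows that $\hat v$ is an equilibrium under $\beta$. As in Theorem 1, $\epsilon_{\rm mscp}(\tilde v_n)\to0$, so taking limits in (5) shows that $\bar v$ is one as well. This contradicts uniqueness. ■

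In contrast, the example below shows that Theorem 1 fails if $s$ is merely differentiable. Thus, the continuity of $\nabla s$, which both proofs use, cannot simply be dropped.

Consider again two parallel arcs with a demand of 2. Let $h(z)=\frac14z^2\sin(1/z)$ with $h(0)=0$, and let

$$s_1(v)=1+v_1+h(v_1-1),\qquad s_2(v)=1+v_2.$$

Because $|h'|\le 3/4$, the costs are strongly monotone with modulus $1/4$. At the flow $(1+z,1-z)$, where $|z|\le1$, the total delay is $4+2z^2+(1+z)h(z)\ge4+\frac32z^2$. Hence, $\bar v=(1,1)$ is the unique system solution.

Now let $\tilde v_n=(1+z,1-z)$ with $z=1/(2\pi n)$, so that $h(z)=0$ and $h'(z)=-1/4$. Then $m(\tilde v_n)=(\frac{11}4+\frac74z,\ 3-2z)$ and, for large $n$,

$$\epsilon_{\rm mscp}(\tilde v_n)=\tfrac14(1-z)(1-15z)\ \longrightarrow\ \tfrac14 .$$

For large $n$, the toll $\beta=(0,\frac15)$ and a potential difference of $2+z$ satisfy (3), and they satisfy (4) whenever $\epsilon\ge(1-z)(\frac15-2z)$. So this one toll lies in $\mathcal T^+(\tilde v_n,\epsilon_{\rm mscp}(\tilde v_n))$ for all large $n$, while $\tilde v_n\to\bar v$. However, $v^*(\beta)\ne\bar v$, because both arcs carry flow at $\bar v$ and their tolled costs, $2$ and $11/5$, differ.

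## 6 Conclusions

For continuously differentiable and strongly monotone costs, the near optimality of relaxed tolls follows from weak duality, one addition of inequalities and the continuity of the optimality gap. Testing the duality inequality at a stretched flow gives the linear estimate as well. Neither argument locates an exact toll near a relaxed one. That statement, Lemma 3 of [BHL06], is not reproved here because the theorem does not need it.

## Appendix: The Elastic Demand Case

The argument of Section 3 also proves Theorem 12 of [BHL06], the counterpart of Theorem 1 for elastic demands.

### A Relaxed Toll Set

For commodity $k$, let $t_k$ be the demand, $w_k(t_k)$ the inverse demand function, and $E_k$ the vector with $1$ at the origin, $-1$ at the destination and zeros elsewhere. The feasible pairs form the cone

$$V_{\rm ED}=\Big\{(v,t): v=\sum_kx^k,\ Ax^k=E_kt_k,\ x^k\ge0,\ t_k\ge0\Big\}.$$

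(Boundedness is not needed here. Adding bounds that are slack at the system solution does not affect the proof.) Let $(\bar v,\bar t)$ minimize

$$f(v,t)=s(v)^Tv-\sum_k\int_0^{t_k}w_k(z)\,dz$$

over $V_{\rm ED}$. A pair $(v,t)\in V_{\rm ED}$ is an equilibrium under $\beta$ if

$$(s(v)+\beta)^T(v-u)-w(t)^T(t-y)\le0,\quad\forall (u,y)\in V_{\rm ED}. \tag{8}$$

For $(\tilde v,\tilde t)\in V_{\rm ED}$, the set $\mathcal T(\tilde v,\tilde t,\epsilon)$ contains each $\beta$ for which some $\rho$ satisfies (3) and

$$w_k(\tilde t_k)\le E_k^T\rho^k,\quad\forall k\in\mathcal K, \tag{9}$$

$$(s(\tilde v)+\beta)^T\tilde v\le w(\tilde t)^T\tilde t+\epsilon. \tag{10}$$

The relaxation parameter is now $\epsilon_{\rm mscp}(\tilde v,\tilde t)=m(\tilde v)^T\tilde v-w(\tilde t)^T\tilde t$.

### B Near Optimality of Relaxed Tolls

Inverse demands decrease, so the monotonicity assumption below applies to $-w$, as it does in the proof in [BHL06].

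**Theorem 4.** *Assume that $s$ is continuously differentiable, $w$ is continuous, and $s$ and $-w$ are strongly monotone with moduli $\alpha$ and $\gamma$. Given $\eta>0$, there is a $\delta>0$ with the following property. If $(\tilde v,\tilde t)\in V_{\rm ED}$ is within $\delta$ of $(\bar v,\bar t)$ and $\beta\in\mathcal T(\tilde v,\tilde t,\epsilon_{\rm mscp}(\tilde v,\tilde t))$, then any equilibrium $(v,t)$ under $\beta$ is within $\eta$ of $(\bar v,\bar t)$.*

*Proof.* Let $\epsilon=\epsilon_{\rm mscp}(\tilde v,\tilde t)$. Decomposing $v$ by commodity and using (3) and (9) gives

$$(s(\tilde v)+\beta)^Tv\ \ge\ \sum_kt_kE_k^T\rho^k\ \ge\ w(\tilde t)^Tt.$$

Subtract this from (10) and add (8) at $(u,y)=(\tilde v,\tilde t)$. The toll cancels, and strong monotonicity yields

$$\alpha\|\tilde v-v\|^2+\gamma\|\tilde t-t\|^2\le(s(\tilde v)-s(v))^T(\tilde v-v)-(w(\tilde t)-w(t))^T(\tilde t-t)\le\epsilon.$$

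Hence, the distance from $(v,t)$ to $(\bar v,\bar t)$ is at most $\delta+\sqrt{\epsilon/\min\{\alpha,\gamma\}}$. The function $\theta\mapsto f(\theta\bar v,\theta\bar t)$ has a minimum at $\theta=1$, so its derivative there, $\epsilon_{\rm mscp}(\bar v,\bar t)$, is zero. Because $\epsilon_{\rm mscp}$ is continuous, the bound is at most $\eta$ when $\delta$ is small enough. ■
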